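\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtcolorbox{mybox}{colframe=black}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmax}{c_{\max}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ch}{ch}

\title{Instance-Optimal Bias-Variance Joint Optimization for\\
Matrix Factorization on Data Missing Not at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommender systems learn from feedback that is missing not at random, often with
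propensities close to zero. Ha et al.\ proposed to weight each user-item pair by
jointly optimizing bias and variance, and left the optimal design open. We solve
this problem, up to constants, for the generalization gap of matrix factorization
with weight decay. We first show that weights depending only on a pair's own
propensity can lose a polynomial factor. We then give a bias-variance objective,
coupling all pairs, whose minimum $J$ bounds the gap of every estimator from below.
Finally, we construct one polynomial-time estimator with gap $O(J)$ for all label and
propensity matrices. It uses a linear program to switch off the inverse propensity
weights of a number of observations that is linear in the number of users and items.
It needs no lower bound on the propensities, no model for the labels, and no
propensities of unobserved pairs. The two bounds match without logarithmic factors,
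apart from an additive term that grows as an arbitrarily small power of the dimension.
\end{abstract}

\section{Introduction}
Users choose what they rate and platforms choose what they show, so ratings and clicks
are missing not at random (MNAR). Error imputation \cite{steck}, inverse propensity
scoring (IPS) \cite{schnabel} and the doubly robust (DR) method \cite{wangdr} correct
the training loss for this selection. Small propensities make IPS and DR unstable, and
many variants aim to reduce their variance \cite{guo,stable}.

Ha et al.\ \cite{ha} argued that an estimator should be designed by optimizing bias and
variance together, pair by pair. They replace the weight $1/p$ by $1/f(p)^{\alpha}$ and
choose $\alpha$ for each pair to minimize a weighted sum of a bias factor and a variance
factor. They leave open the best function $f$ and the best weights in the sum. Behind
this lies a more basic question. Minimizing an upper bound within one family does not
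show that the result is close to the best possible generalization, since an estimator
of a different form might do much better.

In this paper we answer that question for matrix factorization (MF), the base model of
\cite{ha} and of much of this literature. The principle of \cite{ha} is correct, but
the pairs have to be optimized together. Our contributions are the following.
\begin{itemize}
\item[1)] Weights that are a function of the pair's own propensity can lose a factor of
order $N^{1/6}$ on an $N\times N$ matrix, whatever the function (Theorem~\ref{t:local}).
\item[2)] The minimum $J$ of a convex bias-variance objective is a lower bound for all
estimators, even those told every propensity and the magnitude of every imputation
error (Theorem~\ref{t:lower}). It has an explicit dual formula (Theorem~\ref{t:dual}).
\item[3)] Our main result is an estimator that attains $J$ without this information and
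without logarithmic loss (Theorem~\ref{t:main}). Errors in the propensities enter
through the usual DR product bias.
\end{itemize}

\section{Preliminaries}
\paragraph{Data missing not at random.}
There are $M$ users and $N$ items. Put $n=M+N$ and let $\D$ be the set of all pairs.
We view users and items as the vertices of a complete bipartite graph, and a pair
$e=(u,i)$ as an edge. Thus a sum over $e\ni v$ runs over one row or one column.
The label matrix $Y\in\mathbb{R}^{M\times N}$ is fixed. The label $y_e$ is observed when
$o_e=1$, where the entries of $O=(o_e)$ are independent Bernoulli variables with means
$p_e\in(0,1]$. Both $Y$ and $P=(p_e)$ are arbitrary, so propensities may depend on
labels in any way.

We are given imputed labels $\tilde Y$ and learned propensities $\hat p_e\in(0,1]$,
which do not depend on $O$. The choice $\tilde Y=0$ is allowed. Write
\[
\delta=Y-\tilde Y,\qquad c_e=|\delta_e|,\qquad \cmax=\max_ec_e,\qquad
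\Delta_e=1-p_e/\hat p_e .
\]
For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_*$ the nuclear norm, and
$\circ$ the entrywise product.

\paragraph{Generalization gap of matrix factorization.}
Let the loss be $\ell(x,y)=\phi(x)-xy$. This covers cross-entropy, with
$\phi(x)=\log(1+\exp x)$. It also covers squared error, with $\phi(x)=x^2/2$, up to a
term free of the prediction $x$. The risk and the MF models with weight budget $B>0$ are
\[
L_{\rm real}(X)=\frac1{|\D|}\sum_{e}\ell(x_e,y_e),\qquad
\mathcal H_B=\Big\{UV^\top:\tfrac12\big(\|U\|_F^2+\|V\|_F^2\big)\le B\Big\},
\]
with any embedding dimension. An \emph{estimator} is any rule, possibly randomized, that
maps the observations to a function $L$ on $\mathcal H_B$. Its normalized generalization
gap is
\[
\Gap(L)=\frac{|\D|}{B}\sup_{X\in\mathcal H_B}|L(X)-L_{\rm real}(X)|.
\]
The DR estimator with weights $w$ is
\[
L_w(X)=\frac1{|\D|}\sum_e\Big[\ell(x_e,\tilde y_e)
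+o_ew_e\big(\ell(x_e,y_e)-\ell(x_e,\tilde y_e)\big)\Big].
\]
It is the risk for the labels $\tilde Y+O\circ w\circ\delta$. The class $\mathcal H_B$
lies in the nuclear ball of radius $B$ and contains the rank-one matrices of that ball.
Hence
\begin{equation}\label{e:gap}
\Gap(L_w)=\|O\circ w\circ\delta-\delta\|.
\end{equation}

\paragraph{Bias-variance joint optimization.}
For deterministic weights $0\le w_e\le1/p_e$, define
\[
\Bias(w)=\big\|\big((1-p_ew_e)c_e\big)_e\big\|,\qquad
\Var(w)=\max_v\sum_{e\ni v}p_e(1-p_e)w_e^2c_e^2,
\]
\begin{equation}\label{e:J}
J=J(c,P)=\min_w\Big\{\Bias(w)+\sqrt{\Var(w)}\Big\}.
\end{equation}
We compare $J$ with the benchmark
\[
R^*(c,P)=\inf_L\ \max_{Y:\,|Y-\tilde Y|=c}\ \E\Gap(L).
\]
The infimum is over all estimators. They may depend on $c$ and $P$, so only the signs of
the imputation errors are hidden from them. Two questions arise.
\begin{enumerate}
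\item[1)] \textit{Can an estimator of any other form do substantially better than $J$?}
\item[2)] \textit{Can $J$ be attained when $c$ and $P$ are known only at the observed
pairs, so that the objective in \eqref{e:J} cannot be evaluated?}
\end{enumerate}

\section{An Instance-Optimal Framework for Bias-Variance Joint Optimization}
We first establish what estimators cannot do. We then give the design that meets
this limit.

\subsection{Limitations of Propensity-Wise and General Estimators}
\begin{mybox}
\textit{Core Results}
\begin{enumerate}[leftmargin=*]
\item[1)] \textit{No function of the propensity alone gives optimal weights.}
\item[2)] \textit{No estimator improves on the order of the joint optimum $J$.}
\end{enumerate}
\end{mybox}
The general regularized estimator considered in \cite{ha} has the form
\begin{equation}\label{e:local}
L(X)=\frac1{|\D|}\sum_e\Big[f(o_e,p_e)\,\ell(x_e,y_e)
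+g(o_e,p_e)\,\ell(x_e,\tilde y_e)+h(o_e,p_e)\Big],\qquad f(0,\cdot)=0.
\end{equation}
It includes IPS, DR and clipping at any fixed level. It also includes the dynamic
estimators of \cite{ha}, whose optimized exponent is a function of $p_e$.

\begin{theorem}[Limitation of Propensity-Wise Weights]\label{t:local}
Let $M=N=b^6$ for an integer $b\ge2$, and take the squared loss, $Y\equiv1$ and
$\tilde Y=0$. There is a $P$ with $J\le3\sqrt N$ for which every estimator
\eqref{e:local} has $\E\Gap(L)\ge N^{2/3}/8$, even if $f,g,h$ are chosen knowing $P$.
\end{theorem}

In this example, pairs with the same propensity need opposite treatment because they
are arranged differently in the matrix (see Appendix~\ref{a:local}). The objective
\eqref{e:J} accounts for the arrangement. By the next theorem, regularizers,
self-normalization and nonlinear methods cannot improve on its order (see
Appendix~\ref{a:lower} for the proof).

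\begin{theorem}[Limitation of All Estimators]\label{t:lower}
For all $c$ and $P$, we have $R^*(c,P)\ge(J-2\cmax)/260$.
\end{theorem}

\subsection{Dynamic Estimator Design With a Switching Budget}
\begin{mybox}
\textit{Core Results}
\begin{enumerate}[leftmargin=*]
\item[3)] \textit{The optimum $J$ is governed by the label perturbations that no single
user, or no single item, can reliably detect.}
\item[4)] \textit{Switching off $O(n)$ well-chosen weights attains $J$.}
\end{enumerate}
\end{mybox}

\paragraph{The optimal objective value.}
Call $\Theta=(\theta_e)\in[0,1]^{M\times N}$ \emph{hidden} if it vanishes where
$p_e>1/2$ and the inequality $\sum_{e\ni v}p_e\theta_e^2\le1$ holds either for all users
$v$ or for all items $v$. Put
\[
\Lambda=\max_{\Theta\text{ hidden}}\|\Theta\circ c\|,\qquad
\mu=\max_v\sum_{e\ni v}(1-p_e)c_e^2 .
\]
\begin{theorem}[Dual Formula]\label{t:dual}
For all $c$ and $P$, we have
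$\max\{\Lambda/\sqrt2,\sqrt\mu\}\le J\le8\Lambda+\sqrt{2\mu}$.
\end{theorem}
The proof is in Appendix~\ref{a:lower}. The value $J$ also tells us how to weigh variance
against bias in a sum of the kind used in \cite{ha}. Since $\sqrt{\Var}\le\Var/J+J/4$,
every minimizer of $\Bias+\Var/J$ solves \eqref{e:J} within a factor $5/4$. These weights
still depend on unobserved quantities. The following design does not.

\paragraph{Design principle.}
Let $Z_e=o_e(1/\hat p_e-1)\delta_e$. This is the part of the DR correction that
extrapolates beyond the observed label. Give every user and every item a budget of $k$
switches, where $k$ is an integer, and spend the budgets to minimize the largest row or
column sum of squares of $Z$. That is, solve the linear program
\begin{equation}\label{e:lp}
\min_{d_{e,v}\ge0}\ \max_v\sum_{e\ni v}(1-d_e)Z_e^2
\quad\text{s.t.}\quad d_e=\sum_{v\in e}d_{e,v}\le1,\qquad\sum_{e\ni v}d_{e,v}\le k,
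\end{equation}
which has two variables for each observed pair. From any optimal solution set
\begin{equation}\label{e:est}
\alpha_e=\one\{d_e<1/2\},\qquad w_e=\hat p_e^{-\alpha_e},\qquad L_{\text{B-DR}}=L_w .
\end{equation}
We call this the \emph{budgeted DR} estimator. It has the dynamic form of \cite{ha} with
$f(p)=p$ and exponents in $\{0,1\}$, but the exponents are chosen together and from the
data. It differs from DR on at most $2kn$ observations.

\paragraph{Generalization bounds.}
The following is our main result (see Appendix~\ref{a:main} for the proof).

\begin{theorem}[Generalization Bound of B-DR]\label{t:main}
For each $\gamma\in(0,1/2]$ there are $k_0$ and $C$, depending only on $\gamma$, with the
following property. Let $k\ge k_0$, and let $\Gamma\ge1$ satisfy
$1/\hat p_e-1\le\Gamma(1/p_e-1)$ for all $e$. Then, for all $Y$, $\tilde Y$ and $P$,
\[
\Gap(L_{\text{\rm B-DR}})\le\|\Delta\circ\delta\|
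+C\sqrt k\,\Gamma\big(J(c,P)+n^\gamma\cmax\big)
\]
with probability at least $1-n^{-10}$. The same bound holds for
$\E\Gap(L_{\text{\rm B-DR}})$.
\end{theorem}

With accurate propensities, $\Delta=0$ and $\Gamma=1$. The bound then depends on $Y$
only through $c$, and Theorem~\ref{t:lower} gives the following.

\begin{corollary}[Instance Optimality]\label{c:opt}
Let $\hat p=p$ and $k=k_0(\gamma)$. Whenever $J\ge4n^\gamma\cmax$,
\[
\frac{J}{520}\le R^*(c,P)\le\max_{Y:\,|Y-\tilde Y|=c}\E\Gap(L_{\text{\rm B-DR}})
\le C_\gamma J .
\]
\end{corollary}

The condition is mild because $J\ge\sqrt\mu$. For example, take labels in $\{0,1\}$,
$\tilde Y\equiv1/2$ and any $P$ whose average entry is at most $1/2$. Then
$\mu\ge n\cmax^2/4$, so the condition holds with $\gamma=1/4$ once $n\ge4096$, and all
constants are absolute. By \eqref{e:gap} and the proof of Theorem~\ref{t:lower}, the
corollary also gives the optimal spectral-norm error for estimating a matrix under an
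arbitrary sampling matrix $P$.

The proof of Theorem~\ref{t:main} rests on a stability property. Two ways of spending
the budgets differ on a graph of bounded density, and on such a graph small row and
column norms force a small spectral norm. So it suffices that \emph{some} way of spending
the budgets has small row and column norms and is accurate. We construct one using full
knowledge of $c$ and $P$, and the solution of \eqref{e:lp} inherits its accuracy.

The bound passes to the trained model by standard arguments. Part (b) below applies
the oracle inequality of Koltchinskii, Lounici and Tsybakov \cite{klt}.

\begin{corollary}[Prediction Error]\label{c:pred}
Let $\lambda$ be at least the bound in Theorem~\ref{t:main}. With probability at least
$1-n^{-10}$:
\begin{enumerate}
\item[(a)] every minimizer $\hat X$ of $L_{\text{\rm B-DR}}$ on $\mathcal H_B$ has
$L_{\rm real}(\hat X)\le\inf_{\mathcal H_B}L_{\rm real}+2B\lambda/|\D|$;
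\item[(b)] for the squared loss, the minimizer $\hat X$ of
$|\D|L_{\text{\rm B-DR}}(X)+\lambda\|X\|_*$ over all matrices has
\[
\|\hat X-Y\|_F^2\le\min_X\big\{\|X-Y\|_F^2+6\lambda^2\rank X\big\}.
\]
\end{enumerate}
\end{corollary}

\section{Examples}
We evaluate the bounds, with $c\equiv1$, to address two questions. \textbf{Q1}: What is
the optimal gap when propensities tend to zero? \textbf{Q2}: Can the additive term in
Theorem~\ref{t:main} be omitted?

\subsection{Users With Unequal Activity (for Q1)}
Let $p_{u,i}=p_u\le1/2$ and
$m_*=\max\{\sum_us_u:s\in[0,1]^M,\ \sum_up_us_u\le1\}$. Thus $m_*$ counts the least
active users who together supply one observation per item. Under the user constraints,
$\|\Theta\|_F^2\le\sum_u\min\{N,1/p_u\}$. Under the item constraints,
$\|\Theta\|_F^2\le Nm_*$. Both values are attained by matrices with constant rows, which
have rank one. Also $\mu\le\max\{M,N\}\le\Lambda^2$. Theorem~\ref{t:dual} gives
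\[
J^2\asymp\sum_u\min\{N,1/p_u\}+Nm_* .
\]
For uniform $p$ this is $\min\{MN,n/p\}$. For $M=N$ and $p_u=\frac12(u/N)^a$ with fixed
$a>0$, it gives $J\asymp N^{1-1/(2a+2)}$, which is $o(N)$ for every $a$. The unbiased
weights have $\sqrt{\Var}\asymp N^{(a+1)/2}$, which is no better than the trivial gap $N$
once $a\ge1$.

\subsection{Almost Complete Data (for Q2)}
Let $M=N\ge2$, with $p_e=1-1/N$ on the diagonal and $p_e=1$ elsewhere. The weights
$1/p_e$ give $J\le(N-1)^{-1/2}$. However, some label is missing with probability at least
$1/2$, and its sign cannot be predicted, so $R^*\ge1/4$. Some additive term is therefore
necessary for every estimator.

\section{Related Work}
Generalization bounds for debiased recommendation
\cite{schnabel,wangdr,machen,stable,ha} are upper bounds for particular estimators. For a
single scalar target, optimality is better understood. Wang, Agarwal and Dud\'ik
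\cite{switch} introduced switching between importance weighting and imputation. Ma, Zhu,
Jiao and Wainwright \cite{mzjw} used convex duality to show that switching is minimax
rate-optimal for multi-armed bandits with a known logging policy. Theorems~\ref{t:lower}
and~\ref{t:dual} are matrix counterparts of that argument. Aronow and Lopatto \cite{al}
treat minimax unbiased estimation of a finite population total.

For matrix completion under non-uniform sampling, Foygel et al.\ \cite{foygel} measure
risk under the sampling distribution itself. Xi, Yu and Chen \cite{xi} consider a low-rank
signal with known monotone propensities, and match their lower bound up to logarithms for
structured $P$. Informative missingness with a low-rank signal is studied in \cite{cnxz}.
We know of no earlier matching bounds for arbitrary $Y$ and $P$.

The closest technical work concerns regularization of random matrices. Trimming
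high-degree vertices goes back to Feige and Ofek \cite{fo} and was used for completion in
\cite{kmo}. Le, Levina and Vershynin \cite{llv} showed that essentially any reweighting
that tames the degrees restores concentration, at the scale $(n\max_ep_e)^{1/2}$. We take
from them the use of row-sparse and column-sparse pieces (Lemma~\ref{l:sparse}; see also
\cite[Lemma 3.3]{rebrova}). Matrices with i.i.d.\ entries of finite variance are treated
in \cite{rv,rebrova,jss}. Those bounds use one parameter common to all entries, whereas
Theorem~\ref{t:main} adapts to the whole profile and also decides how much bias to accept.
Lemma~\ref{l:signs} belongs to the literature on random signings
\cite{bl,latala,twosided}; we include a direct proof and claim no novelty for it.

\section{Conclusions}
For MF on MNAR data, the joint optimum of bias and variance is the best generalization
gap available to any estimator, up to constants and a small additive term. One linear
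program on the observed pairs attains it. The optimality concerns the generalization
gap; we do not claim that the prediction bounds of Corollary~\ref{c:pred} are optimal on
every instance. Our constants, including $k_0$, are large and unoptimized, and we report
no experiments. The smallest possible additive term and the case of dependent
observations remain open.

\begin{thebibliography}{99}
\bibitem{steck} H. Steck. Training and testing of recommender systems on data missing not
at random. In \emph{KDD}, 2010.
\bibitem{schnabel} T. Schnabel, A. Swaminathan, A. Singh, N. Chandak, and T. Joachims.
Recommendations as treatments: Debiasing learning and evaluation. In \emph{ICML}, 2016.
\bibitem{wangdr} X. Wang, R. Zhang, Y. Sun, and J. Qi. Doubly robust joint learning for
recommendation on data missing not at random. In \emph{ICML}, 2019.
\bibitem{guo} S. Guo et al. Enhanced doubly robust learning for debiasing post-click
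conversion rate estimation. In \emph{SIGIR}, 2021.
\bibitem{stable} H. Li et al. Stabilized doubly robust learning for recommendation on data
missing not at random. In \emph{ICLR}, 2023.
\bibitem{ha} M. Ha, X. Tao, W. Lin, Q. Ma, W. Xu, and L. Chen. Fine-grained dynamic
framework for bias-variance joint optimization on data missing not at random.
arXiv:2405.15403, 2024.
\bibitem{klt} V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization
and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.}, 39, 2011.
\bibitem{machen} W. Ma and G. H. Chen. Missing not at random in matrix completion: The
effectiveness of estimating missingness probabilities under a low nuclear norm
assumption. In \emph{NeurIPS}, 2019.
\bibitem{switch} Y.-X. Wang, A. Agarwal, and M. Dud\'ik. Optimal and adaptive off-policy
evaluation in contextual bandits. In \emph{ICML}, 2017.
\bibitem{mzjw} C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright. Minimax off-policy evaluation
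for multi-armed bandits. arXiv:2101.07781, 2021.
\bibitem{al} P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite
populations with bounded outcomes. arXiv:2605.20572, 2026.
\bibitem{foygel} R. Foygel, R. Salakhutdinov, O. Shamir, and N. Srebro. Learning with the
weighted trace-norm under arbitrary sampling distributions. In \emph{NeurIPS}, 2011.
\bibitem{xi} X. Xi, C. L. Yu, and Y. Chen. Entry-specific bounds for low-rank matrix
completion under highly non-uniform sampling. arXiv:2403.00184, 2024.
\bibitem{cnxz} X. Chen, X. Niu, G. Xu, and J. Zhu. Noisy matrix completion under
informative missingness. arXiv:2610.04859, 2026.
\bibitem{fo} U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs.
\emph{Random Structures Algorithms}, 27, 2005.
\bibitem{kmo} R. H. Keshavan, A. Montanari, and S. Oh. Matrix completion from noisy
entries. \emph{JMLR}, 11, 2010.
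\bibitem{llv} C. M. Le, E. Levina, and R. Vershynin. Concentration and regularization of
random graphs. \emph{Random Structures Algorithms}, 51, 2017.
\bibitem{rebrova} E. Rebrova. Constructive regularization of the random matrix norm.
arXiv:1809.03926, 2018.
\bibitem{rv} E. Rebrova and R. Vershynin. Norms of random matrices: Local and global
problems. \emph{Adv. Math.}, 324, 2018.
\bibitem{jss} V. Jain, A. Sah, and M. Sawhney. Optimal and algorithmic norm regularization
of random matrices. arXiv:2012.00175, 2020.
\bibitem{bl} Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap.
\emph{Combinatorica}, 26, 2006.
\bibitem{latala} R. Lata{\l}a. On the spectral norm of Rademacher matrices.
arXiv:2405.13656, 2024.
\bibitem{twosided} Two-sided estimates for the spectral norm of matrices with independent
entries. arXiv:2612.28522, 2026.
\bibitem{hakimi} S. L. Hakimi. On the degrees of the vertices of a directed graph.
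\emph{J. Franklin Inst.}, 279, 1965.
\bibitem{bvh} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of
random matrices with independent entries. \emph{Ann. Probab.}, 44, 2016.
\end{thebibliography}

\appendix
\section{Limitation of Propensity-Wise Weights}\label{a:local}
We will use twice that a random variable $Q\ge0$ with mean $q>0$ and variance at most
$a^2q$ satisfies
\begin{equation}\label{e:sqrt}
\E\sqrt Q\ge\sqrt q-\E|Q-q|/\sqrt q\ge\sqrt q-a .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:local}]
Let $p_e=b^{-2}$ on the first row and on a $b^4\times b^4$ block that avoids this row. Let
$p_e=1/2$ elsewhere. Take $w=0$ on the first row and $w_e=1/p_e$ elsewhere. Then
$\Bias(w)=b^3$ and $\Var(w)\le2b^6$, so $J\le3b^3$.

For an estimator \eqref{e:local}, let $F_e=f(o_e,p_e)-1$. The odd part of
$X\mapsto L(X)-L_{\rm real}(X)$ is $-\langle X,F\rangle/|\D|$. Since $\mathcal H_B$ is
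symmetric, $\Gap(L)\ge\|F\|$.

If $f(1,b^{-2})\le b^2/2$, then $\E F$ is constant on the block, with absolute value at
least $1/2$. Hence $\E\|F\|\ge b^4/2$. Otherwise $F_e\ge b^2/2-1\ge b^2/4$ at each observed
pair of the first row. The number of these pairs is binomial with mean $b^4$. By
\eqref{e:sqrt}, $\E\|F\|\ge(b^2/4)(b^2-1)\ge b^4/8$.
\end{proof}

\section{The Dual Formula and the Lower Bound}\label{a:lower}
We freely use two facts. The norm of a nonnegative matrix is attained at nonnegative
vectors. If $|A|\le A'$ entrywise, then $\|A\|\le\|A'\|$.

\begin{proof}[Proof of Theorem~\ref{t:dual}]
\emph{Lower bounds on $J$.} Fix $w$ and put $a_e=p_ew_e$. We have
\[
(1-a_e)^2+p_e(1-p_e)w_e^2=\E(1-o_ew_e)^2\ge1-p_e.
\]
The spectral norm dominates all row and column norms, so $\Bias(w)^2+\Var(w)\ge\mu$.

Let $\Theta$ be hidden, say with the user constraints. For a unit vector $z$, the
Cauchy--Schwarz inequality gives
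\[
\|(\Theta\circ a\circ c)z\|_2^2\le\sum_{(u,i):\,p_{u,i}\le1/2}
p_{u,i}w_{u,i}^2c_{u,i}^2z_i^2\le2\Var(w).
\]
Hence $\|\Theta\circ c\|\le\Bias(w)+\sqrt{2\Var(w)}$, and $\Lambda\le\sqrt2J$.

\emph{Upper bound on $J$.} Where $p_e>1/2$, take $w_e=1/p_e$. These pairs add no bias and
add at most $2\mu$ to the variance. So we may assume that $c$ vanishes on them and prove
$J\le8\Lambda$. We may also assume $\Lambda>0$, since otherwise $c=0$.

Let $x,z$ be nonnegative unit vectors on users and items. Let $(\pi_u)$ and $(\pi_i)$ be
probability vectors on users and items. For $a\in[0,1]^{\D}$ consider
\[
F=\sum_{u,i}\Big[x_uz_i(1-a_{u,i})c_{u,i}
+\frac{(\pi_u+\pi_i)a_{u,i}^2c_{u,i}^2}{\Lambda p_{u,i}}\Big].
\]
With $w_e=a_e/p_e$, its maximum over $(x,z,\pi)$ is at least $\Bias(w)+\Var(w)/\Lambda$.
The function $F$ is convex in $a$. It is jointly concave in the probability vectors
$(x_u^2)$, $(z_i^2)$, $(\pi_u)$, $(\pi_i)$, because the geometric mean is concave. By the
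minimax theorem we may fix $(x,z,\pi)$ and then choose $a$. Choosing each
$a_e\in\{0,1\}$ gives $\min_aF\le S_1+S_2$, where
\[
S_1=\sum_{u,i}\min\Big\{x_uz_ic_{u,i},\ \frac{\pi_ic_{u,i}^2}{\Lambda p_{u,i}}\Big\}
\]
and $S_2$ has $\pi_u$ in place of $\pi_i$.

Put $\zeta_i=(z_i^2+\pi_i)^{1/2}$, $g_{u,i}=c_{u,i}\zeta_i$ and
\[
\rho_u=\max\Big\{\sum_i\theta_ig_{u,i}:\ \theta\in[0,1]^N,\
\sum_ip_{u,i}\theta_i^2\le1\Big\}.
\]
The maximizers can be taken to be the rows of a hidden matrix. Thus
$\|\rho\|_2\le\Lambda\|\zeta\|_2=\sqrt2\Lambda$. Rows with $\rho_u=0$ contribute nothing
to $S_1$. For any other row let
\[
\theta_i=\min\{1,g_{u,i}/(\rho_up_{u,i})\},\qquad Q_u=\sum_i\theta_ig_{u,i}.
\]
Then $\sum_ip_{u,i}\theta_i^2\le Q_u/\rho_u$. If $Q_u>\rho_u$, the vector
$(\rho_u/Q_u)^{1/2}\theta$ would be feasible with value $(\rho_uQ_u)^{1/2}>\rho_u$, which
is impossible. So $Q_u\le\rho_u$, and
\[
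S_1\le\sum_{u,i}\min\Big\{x_ug_{u,i},\frac{g_{u,i}^2}{\Lambda p_{u,i}}\Big\}
\le\sum_u\Big(x_u+\frac{\rho_u}{\Lambda}\Big)Q_u
\le\|\rho\|_2+\frac{\|\rho\|_2^2}{\Lambda}\le(\sqrt2+2)\Lambda .
\]
Exchanging users and items bounds $S_2$ in the same way. Hence some $w$ has
$\Bias(w)+\Var(w)/\Lambda\le7\Lambda$. Since $\sqrt{\Var}\le\Var/\Lambda+\Lambda/4$, we
obtain $J\le8\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Fix an estimator $L$, and let $R$ be its largest expected gap over the finitely many $Y$
with $|Y-\tilde Y|=c$. Among these matrices choose $\hat Y$ whose risk function is closest
to $L$, uniformly on $\mathcal H_B$. The triangle inequality gives
$\|\hat Y-Y\|\le2\Gap(L)$. So $\hat\delta=\hat Y-\tilde Y$ satisfies
$\E\|\hat\delta-\delta\|\le2R$ under every prior on the signs of $\delta$.

\emph{Uniform signs.} Fix a vertex $v$ attaining $\mu$. Given the data, the unobserved
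part of its row or column has a symmetric law and squared length
$Q=\sum_{e\ni v}(1-o_e)c_e^2$. Its mean distance from any fixed vector is at least
$\sqrt Q$. By \eqref{e:sqrt}, $2R\ge\sqrt\mu-\cmax$.

\emph{One latent sign for each user.} Let $\Theta$ attain $\Lambda$, by symmetry with the
user constraints. Choose a nonnegative unit vector $z$ with
$\|(\Theta\circ c)z\|_2=\Lambda$. Draw independent uniform signs $\xi_u$. Given these, let
$\delta_{u,i}=c_{u,i}s_{u,i}$, where the $s_{u,i}$ are independent signs with means
$\xi_u\theta_{u,i}/4$. Define
\[
T=(\hat\delta-O\circ\delta)z,\qquad
g_u=\frac14\sum_i(1-o_{u,i})\theta_{u,i}c_{u,i}z_i\ge0.
\]
The vector $T$ is computed from the data. Apply Jensen's inequality conditionally on
$\xi$, the data and $T$, and then once more. This gives
\[
2R\ge\E\big\|(T_u-\xi_ug_u)_u\big\|_2\ge\big\|(\E|T_u-\xi_ug_u|)_u\big\|_2 .
\]
Given $O$, the laws of the data under $\xi_u=1$ and $\xi_u=-1$ differ only in row $u$. The
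Kullback--Leibler divergence between signs with means $\pm\theta/4$ is
$\frac\theta4\log\frac{4+\theta}{4-\theta}\le\theta^2/6$. By Pinsker's inequality, the two
laws have total variation distance at most
$\eta_u=\frac12(\sum_io_{u,i}\theta_{u,i}^2)^{1/2}$. Since
$|T_u-g_u|+|T_u+g_u|\ge2g_u$, it follows that
\[
\E\big[|T_u-\xi_ug_u|\,\big|\,O\big]\ge g_u(1-\eta_u).
\]
Now $\E[\eta_u\mid o_{u,i}=0]\le1/2$ and $\Pr(o_{u,i}=0)\ge1/2$ whenever
$\theta_{u,i}>0$. Therefore $\E|T_u-\xi_ug_u|\ge((\Theta\circ c)z)_u/16$, and
$2R\ge\Lambda/16$.

Theorem~\ref{t:dual} now gives $J\le256R+\sqrt2(2R+\cmax)\le260R+2\cmax$.
\end{proof}

\section{Matrices Supported on Sparse Graphs}
Let $\nu(A)$ be the largest Euclidean norm of a row or column of $A$. Call an edge set
\emph{$k$-sparse} if each edge can be charged to one of its ends so that no vertex is
charged more than $k$ times. By Hakimi's theorem \cite{hakimi}, for integer $k$ this holds
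exactly when every set of $j$ vertices spans at most $kj$ of the edges, for all $j$. The
union of a $k$-sparse set and a $k'$-sparse set is $(k+k')$-sparse.

We use the following bound of Bandeira and van Handel \cite[Corollary 3.12 and Remark
3.13]{bvh}, applied to the symmetric dilation. Let an $M\times N$ matrix $A$ have
independent centered entries bounded by $\sigma_*$, whose variances sum to at most
$\sigma^2$ in every row and column. Then, for an absolute constant $C$ and all $t>0$,
\begin{equation}\label{e:bvh}
\Pr(\|A\|\ge C\sigma+t)\le n\exp\big(-t^2/(C\sigma_*^2)\big).
\end{equation}

\begin{lemma}[Stability]\label{l:sparse}
If $A$ has $k$-sparse support, then $\|A\|\le2\sqrt k\,\nu(A)$. Consequently, if a matrix
$K$ agrees with $Z$ outside a $k$-sparse set, then the exponents \eqref{e:est} satisfy
$\|\alpha\circ Z-K\|\le11\sqrt k\,\nu(K)$.
\end{lemma}
\begin{proof}
The part $A'$ charged to users has at most $k$ entries in each row. Hence
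$\|A'z\|_2^2\le k\sum_{u,i}A_{u,i}^2z_i^2\le k\nu(A)^2\|z\|_2^2$. The part charged to items
is bounded in the same way.

The $k$-sparse set gives a feasible point of \eqref{e:lp} with value at most $\nu(K)^2$.
Since $\alpha_e\le2(1-d_e)$, we get $\nu(\alpha\circ Z)\le\sqrt2\,\nu(K)$. An edge with
$\alpha_e=0$ has $d_{e,v}\ge1/4$ at some end $v$, so these edges form a $4k$-sparse set.
Thus $\alpha\circ Z-K$ has $5k$-sparse support, and its norm is at most
$2\sqrt{5k}(1+\sqrt2)\nu(K)$.
\end{proof}

\begin{lemma}[Random Signs]\label{l:signs}
Let $A$ be a fixed matrix such that every set of $j\le m+1$ vertices spans at most $kj$
edges of its support. Let $S$ be obtained by giving the entries of $A$ independent uniform
signs. Then $\E\|S\|^{2m}\le n\big(4(k+2)\nu(A)\big)^{2m}$.
\end{lemma}
\begin{proof}
Expand the trace of the $2m$-th power of the symmetric dilation of $S$. Its expectation is
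the sum of $\prod_eA_e^{2n_e}$ over closed walks of length $2m$ that cross each edge $e$
an even number $2n_e$ of times. Fix the starting vertex and the numbers $n_e$, so that
$\sum_en_e=m$. The walk leaves $v$ exactly $d_v=\sum_{e\ni v}n_e$ times, and it is
determined by the ordered lists of departures from all vertices. Summing over the number
of crossings of each edge in one direction, the number of such walks is at most
\[
\prod_vd_v!\prod_e\sum_{j=0}^{2n_e}\frac1{j!\,(2n_e-j)!}
=\prod_vd_v!\prod_e\frac{4^{n_e}}{(2n_e)!}
\le4^m\prod_v\frac{d_v!}{\prod_{e\ni v}n_e!}.
\]
The edges with $n_e>0$ form a connected graph on at most $m+1$ vertices, which is
$k$-sparse. Choose a spanning tree rooted at the starting vertex. Let each tree edge be
\emph{held} by its parent end, and each other edge by the end to which it is not charged.
A vertex meets at most $k+1$ edges that it does not hold. Let $h_v$ be the sum of $n_e$
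over the edges held by $v$. A multinomial coefficient with $k+2$ parts and total $d_v$ is
at most $(k+2)^{d_v}$, so
\[
\frac{d_v!}{\prod_{e\ni v}n_e!}\le(k+2)^{d_v}\,
\frac{h_v!}{\prod_{e\text{ held by }v}n_e!}.
\]
The last fraction counts the ordered lists in which each edge $e$ held by $v$ appears
$n_e$ times. Also $\sum_vd_v=2m$. So the expected trace is at most $4^m(k+2)^{2m}$ times a
sum over families of lists, one list for each vertex, of total length $m$. Each family is
weighted by the product of $A_e^2$ over its entries.

Every vertex of the walk is reached from the root along held edges. We can therefore read
the lists in breadth-first order. There are $n$ roots and at most $\binom{2m}{m}\le4^m$
sequences of $m+1$ list lengths, padded with zeros. Given these, the vertex whose list is
being read is determined by the earlier entries. Summing over the $m$ entries from last to
first gives at most $\nu(A)^{2m}$.
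\end{proof}

\section{Proofs for the Budgeted Estimator}\label{a:main}
From here on, $C$ depends only on $\gamma$ and may change from line to line.

\begin{proposition}[A Good Switching Exists]\label{p:oracle}
Let $\eps\ge n^\gamma$ and $Z_e=o_et_e$, where the $t_e$ are fixed and $p_e|t_e|\le1$.
Suppose that $\D$ is partitioned into $E_0$ and $E_1$ with
\[
\big\|\big(p_e|t_e|\one\{e\in E_0\}\big)_e\big\|\le\eps/4,\qquad
\max_v\sum_{e\in E_1,\,e\ni v}p_et_e^2\le\eps^2/2 .
\]
There is an integer $k_0$, depending only on $\gamma$, such that with probability at least
$1-n^{-11}$ some matrix $K$ agrees with $Z$ outside a $(k_0-1)$-sparse set and satisfies
\begin{equation}\label{e:good}
\nu(K)\le C\eps,\qquad\|K-\E Z\|\le C\eps .
\end{equation}
\end{proposition}
\begin{proof}
We may assume $n\ge n_0(\gamma)$ for a large $n_0(\gamma)$. For smaller $n$, take $K=0$
and $k_0>n_0$, and use $\|\E Z\|\le n$. Discard the edges with $t_e=0$, and put
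\[
\beta_e=|t_e|/\eps,\qquad C_0=\exp(11),\qquad\kappa=(96C_0)^2,\qquad\tau=\kappa+2C_0.
\]

\emph{Step 1: construction.}
Let $A$ be the symmetric $n\times n$ matrix with entries $2p_e\beta_e$ on $E_0$ and zero
elsewhere. Since $\|A\|\le1/2$, the vector $x=\sum_{j\ge0}A^j\one$ is positive and
satisfies $Ax\le x$. For $e\in E_0$ with ends $v,v'$, let $r_v(e)=\beta_ex_{v'}/x_v$. Then
\[
r_v(e)\,r_{v'}(e)=\beta_e^2,\qquad\sum_{e\in E_0,\,e\ni v}2p_er_v(e)\le1.
\]
If $\max\{r_v(e),r_{v'}(e)\}>1$, call this maximum $r_e$, and call one end attaining it
the \emph{owner} of $e$. All other edges, including those of $E_1$, have no owner and have
$r_e=1$. Owned edges satisfy $r_e\ge\max\{1,\beta_e\}$. Every $e\in E_0$ satisfies
$\beta_e^2/r_e\le r_v(e)$ at both ends. Hence, for each $v$,
\begin{equation}\label{e:sums}
\sum_{e\text{ owned by }v}2p_er_e\le1,\qquad\sum_{e\ni v}2p_e\beta_e^2/r_e\le2 .
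\end{equation}

Given an edge set $\Omega$, remove edges in two stages.
\begin{itemize}
\item Each vertex that owns an edge of $\Omega$ removes the one with the largest $r_e$,
with ties broken in a fixed order. Let $\Omega'$ be the set of surviving edges.
\item A vertex $v$ \emph{rejects} an incident edge $e\in\Omega'$ if the sum of $\beta_f^2$
over $f\in\Omega'$ with $f\ni v$ and $\beta_f\le\beta_e$ exceeds $\tau$. Let $G(\Omega)$ be
the set of edges rejected by at least one end.
\end{itemize}
Let $K(\Omega)$ equal $t_e$ on $\Omega'\setminus G(\Omega)$ and zero elsewhere.
Considering the largest retained entry at each vertex shows that, for every $\Omega$,
\begin{equation}\label{e:nu}
\nu(K(\Omega))\le\sqrt\tau\,\eps .
\end{equation}

\emph{Step 2: rejected edges form small components.}
Let $\Omega$ contain each edge independently with probability $q_e\le2p_e$. We claim that,
for every edge $e$ and integer $s\ge1$,
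\begin{gather}
\Pr(e\in G(\Omega))\le2C_0q_e\exp(-\kappa/\beta_e^2),\label{e:one}\\
\Pr\big(G(\Omega)\text{ has a component with more than }s\text{ vertices}\big)
\le n2^{-s}.\label{e:comp}
\end{gather}
Partition the edges into \emph{blocks}. The edges owned by one vertex form a block, and
each edge without an owner is a block by itself. For a block $\mathcal B$, the set
$\Omega'\cap\mathcal B$ depends only on $\Omega\cap\mathcal B$. For nonempty
$F\subseteq\mathcal B$ we have
\begin{equation}\label{e:block}
\E\big[\one\{F\subseteq\Omega'\}\exp(2|\Omega\cap\mathcal B|)\big]
\le\frac{C_0^{|F|}\prod_{e\in F}q_e}{\max_{e\in F}r_e}.
\end{equation}
This is immediate for an edge without an owner. In an owned block, $F\subseteq\Omega'$
requires that $\Omega$ contain $F$ and a further edge $f\in\mathcal B\setminus F$ with
$r_f\ge\max_Fr_e$. By \eqref{e:sums}, the probabilities of these edges $f$ sum to at most
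$1/\max_Fr_e$, and $\sum_{\mathcal B}q_e\le1$. The edges of $F\cup\{f\}$ contribute
$\exp(2|F|+2)$ to the exponential. The others contribute at most $\exp(\exp(2)-1)$ in
expectation. This proves \eqref{e:block}.

Fix a tree $T$ with $s$ edges, and assign each of its edges to one of its ends. Call $v$
\emph{active} if it receives an edge, and let $b_v$ be the smallest $\beta_e$ that it
receives. Put
\[
H=\sum_{v\text{ active}}b_v^{-2},\qquad
a_f=\sum_{v\in f\text{ active}}\one\{\beta_f\le b_v\}\frac{\beta_f^2}{b_v^2}\in[0,2].
\]
By \eqref{e:sums}, $\sum_fa_fq_f/r_f\le2H$. Suppose each edge of $T$ is rejected by its
assigned end. Then $T\subseteq\Omega'$ and $\sum_{f\in\Omega'}a_f>\tau H$. So this event
has probability at most
\[
\exp(-\tau H)\,\E\Big[\one\{T\subseteq\Omega'\}\exp\Big(\sum_{f\in\Omega'}a_f\Big)\Big].
\]
The expectation factors over blocks. For blocks that meet $T$ we use \eqref{e:block}. For
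any other block, we use $\exp(y)\le1+y\exp(y)$ and \eqref{e:block} with $|F|=1$. This
bounds its factor by $\exp(C_0\sum_{f\in\mathcal B}a_fq_f/r_f)$. The probability is
therefore at most
\begin{equation}\label{e:tree}
C_0^s\prod_{e\in T}q_e\prod_{\mathcal B\text{ meets }T}
\Big(\max_{e\in T\cap\mathcal B}r_e\Big)^{-1}
\prod_{v\text{ active}}\exp(-\kappa/b_v^2).
\end{equation}
The case $s=1$ gives \eqref{e:one}.

For \eqref{e:comp}, root $T$ and let $\ch(v)$ be the number of children of $v$. The vertex
$v$ receives at most $\ch(v)+1$ edges. Apply $\exp(-y)\le j!/y^j$, where $j$ is the number
of these edges with $\beta_e^2<\kappa$. This gives
\[
\exp(-\kappa/b_v^2)\le2^{\ch(v)}\ch(v)!
\prod_{e\text{ assigned to }v}\min\{1,\beta_e^2/\kappa\}.
\]
The edges of $T$ that are not owned by their parent end lie in distinct blocks, since a
vertex has at most one parent. So \eqref{e:tree} supplies a factor $1/r_e$ for each of
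them. For an edge owned by its parent end we use
$\min\{1,\beta_e^2/\kappa\}\le r_e/\sqrt\kappa$. Define
\[
\omega_v(e)=\begin{cases}q_er_e/\sqrt\kappa,&\text{if $v$ owns $e$},\\
q_e\beta_e^2/(\kappa r_e),&\text{otherwise}.\end{cases}
\]
By \eqref{e:sums}, $\sum_{e\ni v}\omega_v(e)\le3/\sqrt\kappa$. Summing over the $2^s$
assignments gives
\[
\Pr(T\subseteq G(\Omega))\le(4C_0)^s\prod_v\ch(v)!
\prod_{e\in T}\omega_{{\rm parent}(e)}(e).
\]
The factor $\prod_v\ch(v)!$ counts the ways to order the children. There are $n$ roots and
at most $4^s$ shapes of ordered rooted trees with $s$ edges. For each shape, sum over the
positions of its vertices, beginning with the leaves. The total is at most
$n(48C_0/\sqrt\kappa)^s=n2^{-s}$. A component with more than $s$ vertices contains a tree
with $s$ edges, so \eqref{e:comp} follows.

\emph{Step 3: bias.}
Let $\Omega_1=\{e:o_e=1\}$ and $K=K(\Omega_1)$. On $E_0$, the entries of $\E Z-\E K$ are at
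most $p_e|t_e|$ in absolute value, so this part has norm at most $\eps/4$. Edges of $E_1$
are removed only by rejection. By \eqref{e:one} and $\exp(-y)\le y^{-1/2}$, their entries
are at most $\eps p_e\beta_e^2$ in absolute value. All row and column sums of these bounds
are at most $\eps/2$, and hence so is the norm of this part. Thus
$\|\E K-\E Z\|\le\eps$.

\emph{Step 4: sparsity.}
Let $\Omega_2=\{e:o'_e=1\}$ be an independent copy of $\Omega_1$, and let
$\Omega_3=\Omega_1\cup\Omega_2$. Step 2 applies to all three sets. Call $e$ \emph{heavy}
if $|t_e|>\sqrt\eps$. Heavy edges have $p_e\le n^{-\gamma/2}$, and the other edges have
$\beta_e^{-2}\ge n^\gamma$. Put $s=\lceil40\log n\rceil$ and $k_1=\lceil104/\gamma\rceil$.
Consider two properties.
\begin{enumerate}
\item[(i)] Each $G(\Omega_l)$, for $l=1,2,3$, contains only heavy edges, and its components
have at most $s$ vertices.
\item[(ii)] Every set of $j\le s$ vertices spans at most $k_1j$ heavy edges of $\Omega_3$.
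\end{enumerate}
By \eqref{e:one} and \eqref{e:comp}, property (i) fails with probability at most
$6C_0n^2\exp(-\kappa n^\gamma)+3n2^{-s}\le n^{-25}$. Since $2s^2\le n^{\gamma/4}$ for large
$n$, property (ii) fails with probability at most
\[
\sum_{j=1}^sn^j\big(2s^2n^{-\gamma/2}\big)^{k_1j}\le\sum_{j\ge1}n^{-25j}\le2n^{-25}.
\]
When both hold, Hakimi's theorem applied to each component shows that $G(\Omega_l)$ is
$k_1$-sparse. The first stage removes a $1$-sparse set. So the set $D_l$ of all edges
removed from $\Omega_l$ is $(k_1+1)$-sparse. We take $k_0\ge k_1+2$.

\emph{Step 5: concentration.}
Let $S_e=(o_e-o'_e)t_e$ on $\Omega_3\setminus D_3$, and $S_e=0$ elsewhere. By
\eqref{e:nu}, $\nu(S)\le\sqrt\tau\eps$. The matrix $K(\Omega_1)-K(\Omega_2)-S$ vanishes
outside $D_1\cup D_2\cup D_3$, and its row and column norms are at most $3\sqrt\tau\eps$.
Under (i) and (ii), Lemma~\ref{l:sparse} bounds its norm by $C\eps$.

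Condition on all the sums $o_e+o'_e$. This fixes $\Omega_3$, $D_3$, the values $|S_e|$, and
whether (ii) holds. The signs of the nonzero entries of $S$ are then independent and
uniform. If (ii) holds, apply Lemma~\ref{l:signs} with $m=s-1$ and Markov's inequality.
The heavy part of $S$ has norm at most $8(k_1+2)\sqrt\tau\eps$, except with probability
$n4^{1-s}$. By \eqref{e:bvh} with $\sigma_*=\sqrt\eps$, the rest of $S$ has norm at most
$C\eps$, except with probability $n\exp(-\eps/C)$. Altogether, for large $n$,
\[
\Pr\big(\|K(\Omega_1)-K(\Omega_2)\|>C\eps\big)\le n^{-24}.
\]
By Markov's inequality, the conditional probability of this event given $\Omega_1$ is at
most $1/n$, except with probability $n^{-23}$. By \eqref{e:nu}, we always have
$\|K(\Omega_1)-K(\Omega_2)\|\le2\sqrt{n\tau}\,\eps$. Averaging over $\Omega_2$ gives
$\|K-\E K\|\le C\eps$, except with probability $n^{-23}$. Together with \eqref{e:nu} and
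Steps 3 and 4, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The case $c=0$ is trivial. Otherwise rescale $\delta$ so that $\Gamma\cmax=1$. Let
$t_e=(1/\hat p_e-1)\delta_e$, so that $Z_e=o_et_e$ and
$p_e|t_e|\le\Gamma(1-p_e)c_e\le1$. For the weights \eqref{e:est},
\begin{equation}\label{e:split}
O\circ w\circ\delta-\delta=(O-P)\circ\delta+(\alpha\circ Z-\E Z)-\Delta\circ\delta .
\end{equation}
The variances of the first term sum to at most $\mu\le J^2$ in each row and column. By
\eqref{e:bvh}, its norm is at most $C(J+\cmax\sqrt{\log n})$, both in expectation and with
probability at least $1-n^{-11}$.

For the second term, let $w^*$ attain \eqref{e:J}. Put $E_0=\{e:p_ew_e^*<1/2\}$ and
$E_1=\D\setminus E_0$. Then
\[
\big\|\big(p_e|t_e|\one\{e\in E_0\}\big)_e\big\|\le2\Gamma\Bias(w^*),\qquad
\sum_{e\in E_1,\,e\ni v}p_et_e^2\le4\Gamma^2\Var(w^*).
\]
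So Proposition~\ref{p:oracle} applies with $\eps=8\Gamma J+n^\gamma$. Let $\mathcal F_j$ be
the event that no matrix agreeing with $Z$ outside a $j$-sparse set satisfies
\eqref{e:good}. Then $\Pr(\mathcal F_{k_0})\le\Pr(\mathcal F_{k_0-1})\le n^{-11}$. Outside
$\mathcal F_{k_0}$, Lemma~\ref{l:sparse} gives
\[
\|\alpha\circ Z-\E Z\|\le11\sqrt k\,\nu(K)+\|K-\E Z\|\le C\sqrt k\,\eps.
\]
With \eqref{e:gap}, \eqref{e:split} and $2n^{-11}\le n^{-10}$, this proves the bound in
probability.

For the expectation, note that setting one $o_e$ to $1$ changes $Z$ on at most one edge.
By independence, $\Pr(\mathcal F_{k_0}\mid o_e=1)\le\Pr(\mathcal F_{k_0-1})\le n^{-11}$.
Hence
\[
\E\big[\|\alpha\circ Z-\E Z\|\one_{\mathcal F_{k_0}}\big]
\le\sum_e|t_e|\,\E\big[(o_e+p_e)\one_{\mathcal F_{k_0}}\big]
\le2n^{-11}\sum_ep_e|t_e|\le1\le\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:pred}]
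Work on the event $\Gap(L_{\text{B-DR}})\le\lambda$. Part (a) follows by applying the gap
bound to $\hat X$ and to a comparator.

For (b) we repeat the argument of \cite{klt}. Let $A=O\circ w\circ\delta-\delta$. Then
$\|A\|\le\lambda$, and $\hat X$ minimizes $\frac12\|X-Y-A\|_F^2+\lambda\|X\|_*$. Fix $X$
of rank $r$ with singular vector matrices $U,V$. Put $H=\hat X-X$ and
$\Pi(\cdot)=(I-UU^\top)(\cdot)(I-VV^\top)$. Optimality of $\hat X$ and monotonicity of the
subdifferential of the nuclear norm give
\begin{align*}
\langle\hat X-Y,H\rangle&\le\langle A-\lambda UV^\top,H\rangle-\lambda\|\Pi H\|_*\\
&\le\langle A-\Pi A-\lambda UV^\top,H\rangle\le(\sqrt2+1)\lambda\sqrt r\,\|H\|_F .
\end{align*}
Twice the left side equals $\|\hat X-Y\|_F^2+\|H\|_F^2-\|X-Y\|_F^2$. Maximizing over
$\|H\|_F$ and using $(\sqrt2+1)^2<6$ proves (b).
\end{proof}

\end{document}
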